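\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\title{Exploration in Infinite Zero-Sum Networks:\\ Convergence and the Branching of Subtrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

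\begin{abstract}
Smooth Q-learning converges to a unique quantal response equilibrium (QRE) in every finite weighted zero-sum polymatrix game, however small the positive exploration rates are. We ask on which infinite networks this remains true. Among connected graphs of bounded degree, they are exactly the graphs that contain no tree with branching number larger than one. More precisely, each graph has a critical exploration rate $T_c$. Above it, every zero-sum game with payoffs in $[-1,1]$ has one QRE, which attracts all interior trajectories. Below it, some network of Matching Pennies games has several QRE, and a generic trajectory wanders among them forever. If $\beta$ is the supremum of the branching numbers of the subtrees and $\rho$ is the spectral radius of the graph, then $T_c$ lies between $(\beta-1)/\sqrt\beta$ and $\rho/2$ times this number. In particular, on the Cayley graph of a group, arbitrarily little exploration suffices if and only if the group has subexponential growth.
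\end{abstract}

\section{Introduction}\label{sec:introduction}

Zero-sum network games are among the few multi-agent settings in which a simple learning rule has a single predictable outcome. Leonardos, Piliouras and Spendlove \cite{LPS21} proved that smooth Q-learning converges to a unique quantal response equilibrium (QRE) in every weighted zero-sum polymatrix game, as soon as all agents explore. Their theorem places no condition on the graph or on the number of agents. It suggests that the shape of a competitive network is irrelevant to learning.

The proof, however, is global. It adds up the divergences of all agents from equilibrium and uses the zero-sum property to cancel the interaction terms. For a region of the network, the terms on the boundary do not cancel. An individual agent could therefore remain under the control of arbitrarily distant agents, although every finite game has one QRE. The usual way to detect such an effect is to let the network be infinite, where the effect appears as a loss of uniqueness. Infinite populations also offer a familiar way around a zero-sum constraint: everybody can profit by collecting from agents further out. This leads to the following question.

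\medskip
\textit{On which infinite networks does any positive amount of exploration still select a unique equilibrium in every zero-sum game? How much exploration is needed on the others?}

\paragraph{Model and Results.}
We study the dynamics of \cite{LPS21} on an arbitrary infinite connected graph $G$ of bounded degree, with payoffs in $[-1,1]$ and bounded weights. Our main result (Theorem~\ref{thm:main}) identifies a critical exploration rate $T_c(G)$, which is the threshold both for uniqueness of the QRE and for convergence of Q-learning in all zero-sum games on $G$. It satisfies
\[
\frac{\beta-1}{\sqrt\beta}\;\le\; T_c(G)\;\le\;\frac{\rho}{2}\cdot\frac{\beta-1}{\sqrt\beta},
\]
where $\beta$ is the supremum of the branching numbers of the trees contained in $G$ and $\rho$ is the spectral radius. The upper bound is attained, and the lower bound is asymptotically attained as $\beta\to1$.

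Thus uniqueness and convergence hold at all positive rates if and only if every subtree of $G$ has branching number one. Equivalently, no subtree percolates at any parameter below one. The condition holds on all lattices $\mathbb Z^n$ and on some graphs of exponential growth, and it fails on some amenable Cayley graphs (Section~\ref{sec:examples}). The main step is to extract a tree from a failure of convergence on a graph that may have many cycles. We do so by rounding a fractional system of payments to a random tree.

\paragraph{Other Related Works.}
For finitely many agents, convergence of Q-learning is known in monotone games \cite{GP21} and in weighted monotone games \cite{HBP23}. Sufficient exploration rates for general network games with many agents are given in \cite{HLBP24,LHHBP25}. These rates depend on the network, but for pairwise zero-sum games the condition of \cite{HLBP24} again reduces to positive exploration on every finite graph. Games on infinite graphs have a long history in the study of coordination \cite{Blu93,Mor00}, and \cite{NT26} treats potential games on sparse graph limits. To our knowledge, the role of the geometry of an infinite network in zero-sum learning has not been determined before.

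The closest results in spirit are those of Lyons \cite{Lyo89,Lyo90}, who showed that the branching number governs the Ising model and percolation on a tree. For those models, subtrees do not decide whether a general graph has a phase transition, as $\mathbb Z^2$ shows. For zero-sum games they do. Our pyramid schemes are a weighted form of the Ponzi schemes by which Block and Weinberger \cite{BW92} characterize nonamenability. Our extraction of a tree is analogous to the theorem of Benjamini and Schramm \cite{BS97} that a graph with positive Cheeger constant contains a tree with positive Cheeger constant.

Several of our tools come from elsewhere. Balancing local entropy dissipation against boundary terms goes back to Holley and Stroock \cite{HS77}, and exponentially weighted estimates to Combes and Thomas \cite{CT73}. Letting each vertex choose one outgoing edge at random is a known way to round a flow \cite{CRS06}. Bounding the energy of a flow through the intersections of two random paths is also standard \cite{LP16}.

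\section{Game-Theoretic Preliminaries}\label{sec:preliminaries}

Throughout, $G=(V,E)$ is an infinite connected simple graph with degrees at most $d$. We write $k\sim l$ for adjacent vertices and $B(o,R)$ for the set of vertices within distance $R$ of $o$. The \emph{spectral radius} $\rho=\rho(G)\le d$ is the norm of the adjacency operator on $\ell^2(V)$. Thus
\begin{equation}\label{eq:rho}
\sum_{\{k,l\}\in E}z_kz_l\le\frac\rho2\sum_{k\in V}z_k^2\qquad\text{for all finitely supported } z:V\to\mathbb R .
\end{equation}

In a \emph{polymatrix game} on $G$, each agent $k\in V$ has a finite action set $S_k$ and plays a mixed strategy $\x_k$ in the simplex $\Delta_k$. Each edge carries two payoff matrices $\A_{kl}$ and $\A_{lk}$, whose entries we normalize to lie in $[-1,1]$. The reward vector and the payoff of agent $k$ are
\[
r_k(\x)=\sum_{l\sim k}\A_{kl}\x_l,\qquad u_k(\x)=\x_k^\top r_k(\x).
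\]
A profile $\x$ is \emph{interior} if every $x_{ki}$ is positive. Profiles carry the product topology, so convergence of profiles means convergence of the strategy of each agent.

\paragraph{Weighted Zero-Sum Polymatrix Games.}
The total payoff of infinitely many agents is not defined, but its changes are. We call the game \emph{weighted zero-sum} if there are weights $w_k\in(0,1]$ such that
\[
\sum_{k\in V}w_k\,[u_k(\s)-u_k(\s')]=0
\]
whenever the pure profiles $\s,\s'$ differ at finitely many agents. On a finite graph this is the definition of \cite{LPS21}, up to an additive constant and a scaling of the weights. An upper bound on the weights is needed (Section~\ref{sec:examples}).

Let two neighbors $k,l$ each switch between two actions, and take the alternating sum over the four resulting profiles. Only the edge $\{k,l\}$ contributes. By bilinearity,
\begin{equation}\label{eq:skew}
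w_k\,\xi_k^\top\A_{kl}\xi_l=-\,w_l\,\xi_l^\top\A_{lk}\xi_k
\end{equation}
for all vectors $\xi_k\in\mathbb R^{S_k}$ and $\xi_l\in\mathbb R^{S_l}$ whose entries sum to zero.

\paragraph{Branching Number.}
Let $H$ be an infinite tree of bounded degree with root $o$, and let $|v|$ be the depth of $v$ in $H$. A \emph{cutset} is a set $\Pi$ of vertices that meets every infinite self-avoiding path from $o$. The \emph{branching number} \cite{Lyo90} is
\[
\br(H)=\sup\Big\{\lambda\ge1:\ \inf_\Pi\sum_{v\in\Pi}\lambda^{-|v|}>0\Big\}.
\]
It does not depend on the root. It equals $b$ if every vertex has $b$ children, and the critical percolation probability of $H$ is $1/\br(H)$.

A \emph{unit flow} is a function $\mu\ge0$ on $H$ such that $\mu(o)=1$ and $\mu(v)$ is the sum of $\mu$ over the children of $v$. Equivalently, $\mu(v)$ is the probability that a random infinite self-avoiding path from $o$ visits $v$. By the max-flow min-cut theorem, the infimum above is positive if and only if there are a unit flow $\mu$ and a constant $C$ with
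\begin{equation}\label{eq:frostman}
\mu(v)\le C\lambda^{-|v|}\qquad\text{for all }v\in H;
\end{equation}
see \cite[Chapter 3]{LP16}. We set
\[
\beta=\beta(G):=\sup\{\br(H): H\text{ is an infinite subtree of }G\}.
\]
The subtrees need not be induced or spanning, and depth is always measured in the subtree.

\section{Joint-learning Model: Q-learning on an Infinite Network}\label{sec:qlearning}

\paragraph{Q-learning.}
Agent $k$ has an exploration rate $T_k$, and we always assume $\inf_kT_k>0$. The \emph{Q-learning dynamics} are
\begin{equation}\label{eq:dynamics}
\dot x_{ki}=x_{ki}\Big[r_{ki}(\x)-\x_k^\top r_k(\x)-T_k\big(\ln x_{ki}-\x_k^\top\ln\x_k\big)\Big],\qquad i\in S_k,
\end{equation}
with interior initial conditions. The following standard estimate shows that this infinite system is well posed and that information travels through it at bounded speed. Its proof is in Appendix~\ref{app:model}.

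\begin{proposition}[Speed of Propagation]\label{prop:speed}
Every interior profile is the starting point of a unique trajectory of \eqref{eq:dynamics}, which is defined and interior for all $t\ge0$. If two continuous paths of profiles $\x(t),\x'(t)$ satisfy \eqref{eq:dynamics} for all $k\in B(o,R)$, then
\begin{equation}\label{eq:speed}
\|\x_o(t)-\x'_o(t)\|_1\le e^{dt}\max_{k\in B(o,R)}\|\ln\x_k(0)-\ln\x'_k(0)\|_\infty+\frac{2(dt)^{R+1}}{(R+1)!}.
\end{equation}
In particular, $\x(t)$ depends continuously on $\x(0)$.
\end{proposition}

\paragraph{Quantal Response Equilibria.}
The interior rest points of \eqref{eq:dynamics} are the QRE \cite{MP95}, that is, the profiles $\p$ with
\begin{equation}\label{eq:qre}
\p_k=\softmax\big(r_k(\p)/T_k\big),\qquad\text{where }\softmax(\y)_i=e^{y_i}\Big/\sum\nolimits_je^{y_j},
\end{equation}
for all $k$. A QRE exists by the Schauder--Tychonoff fixed point theorem.

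Write $\KL(\p_k\|\x_k)=\sum_ip_{ki}\ln(p_{ki}/x_{ki})$ and $\xi_k=\x_k-\p_k$. If \eqref{eq:dynamics} and \eqref{eq:qre} hold for agent $k$, then
\begin{equation}\label{eq:local}
\frac{d}{dt}\KL(\p_k\|\x_k)=\sum_{l\sim k}\xi_k^\top\A_{kl}\xi_l-T_k\big[\KL(\p_k\|\x_k)+\KL(\x_k\|\p_k)\big].
\end{equation}
This is \cite[Lemma 4.2]{LPS21}. It involves only one agent and its neighbors, so it holds on any network. We will combine it with Pinsker's inequality, by which each of the two divergences is at least $\frac12\|\xi_k\|_1^2$.

\section{Convergence of Q-learning in Infinite Zero-Sum Networks}\label{sec:convergence}

By \eqref{eq:skew} and \eqref{eq:local}, weighted divergence from equilibrium behaves like money. The edges transfer it between agents, and exploration consumes it. On a finite network it must run out. On an infinite network it may be supplied from ever further away, which motivates the next definition.

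\begin{definition}[Pyramid Scheme]\label{def:scheme}
A \emph{pyramid scheme with margin $T\ge0$} on $G$ consists of a function $f:V\to[0,1]$, not identically zero, and numbers $\theta_{kl}=-\theta_{lk}$ for $k\sim l$, such that
\begin{equation}\label{eq:scheme}
|\theta_{kl}|\le f_kf_l\quad\text{for all }k\sim l,\qquad\quad \sum_{l\sim k}\theta_{kl}\ge Tf_k^2\quad\text{for all }k\in V.
\end{equation}
The \emph{critical exploration rate} $T_c(G)$ is the supremum of the margins of all pyramid schemes on $G$.
\end{definition}

Here $\theta_{kl}$ is the amount that $k$ receives from $l$, and $f_k$ measures how far $k$ takes part. Schemes with $f\equiv1$ and positive margin are the Ponzi schemes of \cite{BW92}.

\paragraph{Main Result.}
The number $T_c(G)$ is the exact threshold for learning. Up to the factor $\rho/2$, it is determined by the subtrees of $G$.

\begin{theorem}[Critical Exploration Rate]\label{thm:main}
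Let $G$ be an infinite connected graph of bounded degree.
\begin{enumerate}[label=(\roman*)]
\item If $\inf_kT_k>T_c(G)$, then every weighted zero-sum game on $G$ has a unique QRE, and every interior trajectory of the Q-learning dynamics converges to it.
\item If $0<T<T_c(G)$, then there is a zero-sum game on $G$, with unit weights and two actions per agent, that has at least three QRE when $T_k=T$ for all $k$. In this game, Q-learning fails to converge from a dense $G_\delta$ set of interior profiles.
\item With $\beta=\beta(G)$ and $\rho=\rho(G)$,
\begin{equation}\label{eq:bounds}
\frac{\beta-1}{\sqrt\beta}\;\le\;T_c(G)\;\le\;\frac\rho2\cdot\frac{\beta-1}{\sqrt\beta}.
\end{equation}
\end{enumerate}
\end{theorem}

By (iii), $T_c(G)=0$ if and only if $\beta=1$. This answers our first question.

\begin{corollary}\label{cor:main}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
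\item Every weighted zero-sum game on $G$ has a unique QRE whenever $\inf_kT_k>0$.
\item In all these games, every interior trajectory of Q-learning converges.
\item No subtree of $G$ has branching number larger than one.
\end{enumerate}
\end{corollary}

\begin{proof}[Sketch of Proof of Theorem~\ref{thm:main}]
We state four lemmas here and give the complete argument in Appendix~\ref{app:main}.

For (i), we average \eqref{eq:local} over the recent past. If some agent stays away from equilibrium, then a limit of these averages is a pyramid scheme. The argument allows distant agents to behave arbitrarily.

\begin{lemma}\label{lem:local}
Let $T>T_c(G)$, $\gamma=(T-T_c(G))/2$, $o\in V$ and $\varepsilon>0$. There is an integer $R\ge1$, depending only on $G,T,o,\varepsilon$, with the following property. In any weighted zero-sum game with all $T_k\ge T$, let a profile $\p$ satisfy \eqref{eq:qre} and a continuous path $\x(t)$ satisfy \eqref{eq:dynamics} for the agents in $B(o,R)$. Then
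\[
w_o\KL(\p_o\|\x_o(t))\le\varepsilon\qquad\text{whenever}\qquad e^{-\gamma t}\max_{k\in B(o,R)}\KL(\p_k\|\x_k(0))\le\frac1R .
\]
\end{lemma}

For (ii), we turn the payments of a scheme into the stakes of Matching Pennies games. Let
\[
\A_+=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
and describe a two-action strategy by its \emph{bias} $m_k=x_{k1}-x_{k2}$.

\begin{lemma}\label{lem:game}
If $0<T<T_c(G)$, then there are stakes $a_{kl}=-a_{lk}\in[-1,1]$ and biases $m\not\equiv0$ such that $m$, $-m$ and $0$ are QRE of the game $\A_{kl}=a_{kl}\A_+$ at the common rate $T$.
\end{lemma}

Multiplicity rules out convergence in general. Each QRE attracts all profiles that differ from it at finitely many agents, so each QRE has a dense basin of attraction.

\begin{lemma}\label{lem:wander}
In every weighted zero-sum game on $G$, there is a dense $G_\delta$ set of interior profiles whose trajectories have every QRE as a limit point as $t\to\infty$.
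\end{lemma}

For the lower bound in (iii), we let each vertex of a subtree pass a fixed fraction of its receipts to its parent. For the upper bound, we sum \eqref{eq:scheme} against a slowly varying cutoff. A function of the distance from a vertex need not work, because $G$ may grow exponentially even when $\beta=1$. The key step is that a suitable cutoff exists nevertheless.

\begin{lemma}\label{lem:cutoff}
Let $\lambda>\beta(G)$, $o\in V$ and $\varepsilon>0$. There are finitely supported functions $\psi:V\to[0,1]$ and $\zeta:V\to[0,\infty)$ such that $\psi_o=1$, $\sum_k\zeta_k\le\varepsilon$ and
\begin{equation}\label{eq:cutoff}
\psi_l\le\lambda\psi_k+\zeta_k\qquad\text{for all ordered pairs }k\sim l .
\end{equation}
\end{lemma}

If there is no such cutoff, then linear programming duality gives bounded payments that reach $o$ from arbitrarily far away, although each intermediate agent forwards only a fraction $1/\lambda$ of its receipts. An agent may split its payment among several neighbors. We make it choose one of them at random as its parent. A second moment estimate then produces subtrees whose branching numbers exceed $\beta(G)$, a contradiction.
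\end{proof}

\paragraph{Equilibrium Selection in Finite Networks.}
The threshold is visible in the finite games of \cite{LPS21}. Consider games with unit weights on finite subgraphs of $G$, with the initial divergence of each agent bounded by a constant. Above $T_c$, Lemma~\ref{lem:local} shows that a given agent comes close to equilibrium in a time that does not depend on the size of the network. Distant agents have little influence on it, whatever they do.

Below $T_c$, both conclusions fail. Take the game of Lemma~\ref{lem:game} and an agent $o$ with $m_o\ne0$. First, freeze the agents outside $B(o,R)$ at $m$ or at $-m$, so that they become dummy agents with one action. The two resulting finite games have unique QRE, in which $o$ has bias $m_o$ and $-m_o$ respectively. Hence the dummy agents select the equilibrium, however large $R$ is.

Second, delete the agents outside $B(o,R)$. The unique QRE is then uniform. By \eqref{eq:speed}, however, the trajectory that starts at $m$ keeps the bias of $o$ within $2(dt)^R/R!\le2^{1-R}$ of $m_o$ for all $t\le R/(2ed)$. This game has $n\le d^{R+1}$ agents, so $o$ needs time of order at least $\ln n$ to approach equilibrium. That matches the upper bound of order $T^{-1}\ln n$ which follows from \cite[Theorem 4.1]{LPS21}.

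\section{Examples: Critical Exploration in Competitive Networks}\label{sec:examples}

The proofs for this section are in Appendix~\ref{app:examples}.

\paragraph{Match-Mismatch Games.}
Orient the $d$-regular tree so that each agent has one parent and $d-1$ children. Let each agent win $1$ for matching a child and for mismatching its parent, and lose $1$ otherwise. For $d=2$, this is the infinite version of the line studied in \cite{LPS21}. A constant bias $m$ is a QRE at the common rate $T$ if and only if
\[
m=\tanh\big((d-2)m/T\big),
\]
and this equation has three solutions for $T<d-2$. So $T_c\ge d-2$. Here $\beta=d-1$ and $\rho=2\sqrt{d-1}$, so the upper bound in \eqref{eq:bounds} equals $d-2$ and is attained.

The same example explains why the weights must be bounded. On $\mathbb Z$, take $\A_{k,k+1}=\A_+$ and $\A_{k+1,k}=-\A_+/2$. This game is zero-sum for the weights $2^k$, and it has three constant QRE for $T<1/2$.

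\paragraph{Trees.}
On a tree, the upper bound can be made independent of the degrees.

\begin{proposition}\label{prop:tree}
If $G$ is a tree with branching number $\beta$, then $(\beta-1)/\sqrt\beta\le T_c(G)\le\beta-1$.
\end{proposition}

The ratio of these bounds tends to one as $\beta\downarrow1$, so the lower bound in \eqref{eq:bounds} is asymptotically sharp. Exponential growth alone does not force $T_c>0$. An infinite path with a complete binary tree of depth $n$ attached to its $n$-th vertex grows exponentially, but it has $\beta=1$.

\paragraph{Transitive Networks.}
For a vertex-transitive graph, let $\gr(G)=\lim_n|B(o,n)|^{1/n}$ be its growth rate. The following fact is due to Lyons \cite{Lyo95} for Cayley graphs and rests on an argument of Furstenberg \cite{Fur67}. We include a proof for completeness.

\begin{proposition}\label{prop:transitive}
If $G$ is vertex-transitive, then $\beta(G)=\gr(G)$.
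\end{proposition}

Hence a transitive graph has $T_c=0$ if and only if it has subexponential growth. This covers all lattices $\mathbb Z^n$ and all groups of intermediate growth. The lamplighter group is amenable, so its Cayley graphs carry no Ponzi scheme. They grow exponentially, however, and so they have $T_c>0$.

\paragraph{Networks with Shortcuts.}
One can define a branching number for $G$ itself, by using graph distance in place of depth in the cutset formula. It cannot replace $\beta(G)$ in our results.

\begin{proposition}\label{prop:shortcuts}
There is a graph of maximum degree four whose own branching number is at least $2^{1/3}$, but which has $\beta=1$ and hence $T_c=0$.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

We determined the bounded-degree networks on which any positive amount of exploration selects a unique equilibrium in every zero-sum game. The only obstruction is a subtree with branching number larger than one. When such a subtree is present, there is a positive critical exploration rate, and it is the same for uniqueness of the QRE and for convergence of Q-learning. Below that rate, remote agents can decide how a given agent plays, even in finite games.

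Our results concern the worst game on a given graph, and they do not cover the rate $T=T_c$ itself. It would be interesting to settle this critical case and to find the threshold for a fixed game with random payoffs.

\begin{thebibliography}{99}

\bibitem{BS97} I.~Benjamini and O.~Schramm. Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant. \emph{Geometric and Functional Analysis}, 7:403--419, 1997.

\bibitem{BW92} J.~Block and S.~Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. \emph{Journal of the American Mathematical Society}, 5:907--918, 1992.

\bibitem{Blu93} L.~E.~Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424, 1993.

\bibitem{CRS06} J.~Chen, R.~Rajaraman and R.~Sundaram. Meet and merge: approximation algorithms for confluent flows. \emph{Journal of Computer and System Sciences}, 72:468--489, 2006.

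\bibitem{CT73} J.-M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics}, 34:251--270, 1973.

\bibitem{Fur67} H.~Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Mathematical Systems Theory}, 1:1--49, 1967.

\bibitem{GP21} B.~Gao and L.~Pavel. On passivity, reinforcement learning and higher-order learning in multi-agent finite games. \emph{IEEE Transactions on Automatic Control}, 66:121--136, 2021. arXiv:1808.04464.

\bibitem{HS77} R.~Holley and D.~Stroock. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. \emph{Communications in Mathematical Physics}, 55:37--45, 1977.

\bibitem{HBP23} A.~Hussain, F.~Belardinelli and G.~Piliouras. Asymptotic convergence and performance of multi-agent Q-learning dynamics. arXiv:2301.09619, 2023.

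\bibitem{HLBP24} A.~Hussain, D.~Leonte, F.~Belardinelli and G.~Piliouras. On the stability of learning in network games with many players. arXiv:2403.15848, 2024.

\bibitem{LPS21} S.~Leonardos, G.~Piliouras and K.~Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. arXiv:2106.12928, 2021.

\bibitem{LHHBP25} D.~Leonte, A.~Hussain, R.~Huser, F.~Belardinelli and D.~Paccagnan. Convergence and connectivity: dynamics of multi-agent Q-learning in random networks. arXiv:2503.10186, 2025.

\bibitem{Lyo89} R.~Lyons. The Ising model and percolation on trees and tree-like graphs. \emph{Communications in Mathematical Physics}, 125:337--353, 1989.

\bibitem{Lyo90} R.~Lyons. Random walks and percolation on trees. \emph{Annals of Probability}, 18:931--958, 1990.

\bibitem{Lyo95} R.~Lyons. Random walks and the growth of groups. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 320:1361--1366, 1995.

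\bibitem{LP16} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MP95} R.~D.~McKelvey and T.~R.~Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 10:6--38, 1995.

\bibitem{Mor00} S.~Morris. Contagion. \emph{Review of Economic Studies}, 67:57--78, 2000.

\bibitem{NT26} E.~Neuman and S.~Tuschmann. Potential games on unimodular random graphs. arXiv:2604.13836, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs and Materials: Section~\ref{sec:qlearning}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Given continuous paths for the neighbors of $k$, equation \eqref{eq:dynamics} is a locally Lipschitz differential equation in the interior of $\Delta_k$. Differentiation shows that its solution is
\begin{equation}\label{eq:integral}
\x_k(t)=\softmax\Big(e^{-T_kt}\ln\x_k(0)+\int_0^te^{-T_k(t-s)}r_k(\x(s))\,ds\Big).
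\end{equation}
At a point where $\softmax$ takes the value $\x_k$, its derivative maps a vector $v$ to $(x_{ki}(v_i-\x_k^\top v))_i$. The $\ell^1$ norm of this vector is at most the standard deviation of $v$ under $\x_k$, and so at most $\|v\|_\infty$. Therefore
\[
\|\softmax(\y)-\softmax(\y')\|_1\le\|\y-\y'\|_\infty .
\]
Moreover, $\|r_k(\x)-r_k(\x')\|_\infty\le\sum_{l\sim k}\|\x_l-\x'_l\|_1$. Picard iteration of \eqref{eq:integral} in the complete metric $\sup_k\|\x_k-\x'_k\|_1$ now gives existence and uniqueness for all $t\ge0$.

For \eqref{eq:speed}, let $\eta$ be the maximum on its right-hand side, and let $M_j(t)$ be the maximum of $\|\x_k(t)-\x'_k(t)\|_1$ over $B(o,j)$. By \eqref{eq:integral},
\[
M_j(t)\le\eta+d\int_0^tM_{j+1}(s)\,ds\qquad(0\le j\le R).
\]
Since $M_{R+1}\le2$, iterating this inequality gives the claim.
\end{proof}

\section{Omitted Proofs and Materials: Section~\ref{sec:convergence}}\label{app:main}

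\subsection{From Trajectories to Schemes}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix $R$, and let the game, $\p$ and $\x(\cdot)$ be as in the statement. Put $\xi_k=\x_k-\p_k$. For a fixed time $t$, define $f_k\ge0$ and $\theta_{kl}$ by
\[
f_k^2=\frac{\gamma w_k}{4}\int_0^te^{-\gamma(t-s)}\|\xi_k(s)\|_1^2\,ds,\qquad
\theta_{kl}=\frac{\gamma w_k}{4}\int_0^te^{-\gamma(t-s)}\,\xi_k(s)^\top\A_{kl}\xi_l(s)\,ds .
\]
We have $f_k\le1$, because $w_k\le1$ and $\|\xi_k\|_1\le2$. By \eqref{eq:skew}, $\theta$ is antisymmetric, and
\[
w_k|\xi_k^\top\A_{kl}\xi_l|\le\min(w_k,w_l)\,\|\xi_k\|_1\|\xi_l\|_1\le\sqrt{w_kw_l}\,\|\xi_k\|_1\|\xi_l\|_1 .
\]
The Cauchy--Schwarz inequality then gives $|\theta_{kl}|\le f_kf_l$.

For $k\in B(o,R)$, write $h_k=\KL(\p_k\|\x_k)$. Since $T_k\ge T>\gamma$, equation \eqref{eq:local} and Pinsker's inequality give
\[
\dot h_k+\gamma h_k\le\sum_{l\sim k}\xi_k^\top\A_{kl}\xi_l-(T-\gamma)\|\xi_k\|_1^2 .
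\]
Multiply by $\frac14\gamma w_ke^{-\gamma(t-s)}$ and integrate over $s\in[0,t]$. This yields
\begin{equation}\label{eq:almost}
\sum_{l\sim k}\theta_{kl}\ge(T-\gamma)f_k^2+\frac{\gamma w_k}{4}\big[h_k(t)-e^{-\gamma t}h_k(0)\big],\qquad k\in B(o,R).
\end{equation}

Suppose that the lemma fails for every $R$. For each $R$, choose a counterexample and form $(f,\theta)$ at the time of failure. All these numbers lie in $[-1,1]$, so a subsequence converges at every vertex and every edge as $R\to\infty$. In \eqref{eq:almost} we have $e^{-\gamma t}h_k(0)\le1/R$, $h_k(t)\ge0$ and $w_oh_o(t)>\varepsilon$. The limit therefore satisfies \eqref{eq:scheme} with margin $T-\gamma$, and it also satisfies $\sum_{l\sim o}\theta_{ol}\ge\gamma\varepsilon/4$. Since $|\theta_{ol}|\le f_of_l$, the last inequality forces $f_o>0$. So the limit is a pyramid scheme with margin $T-\gamma>T_c(G)$, a contradiction.
\end{proof}

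\subsection{From Schemes to Nonconvergence}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Take a scheme $(f,\theta)$ with margin $T'>T$. Choose $\delta\in(0,1)$ with $T\artanh\delta\le T'\delta$, and set $m_k=\delta f_k$. The function $\artanh(z)/z$ is increasing on $(0,1)$, so
\[
c_k:=Tm_k\artanh m_k\le T'm_k^2\le\sum_{l\sim k}\delta^2\theta_{kl}.
\]

We now reduce the payments until agent $k$ nets exactly $c_k$. Consider the antisymmetric functions $\vartheta$ such that each $\vartheta_{kl}$ lies between $0$ and $\delta^2\theta_{kl}$, and $\sum_{l\sim k}\vartheta_{kl}\ge c_k$ for all $k$. They form a nonempty compact set in the product topology. Enumerate the edges as $e_1,e_2,\dots$, and choose $\vartheta$ in this set to minimize the continuous function $\sum_j2^{-j}|\vartheta_{e_j}|$.

Suppose that $\sum_{l\sim k}\vartheta_{kl}>c_k$ for some $k$. As $c_k\ge0$, some $\vartheta_{kl}$ is positive. Lowering it slightly preserves the constraint at $k$ and raises the sum at $l$, which contradicts minimality. Hence $\sum_{l\sim k}\vartheta_{kl}=c_k$ for all $k$.

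We have $|\vartheta_{kl}|\le m_km_l$. Define $a_{kl}=\vartheta_{kl}/(m_km_l)$ if $m_km_l>0$, and $a_{kl}=0$ otherwise. These stakes are antisymmetric and lie in $[-1,1]$, so each edge carries a zero-sum game. Under biases $z$, the reward vector of $k$ is $(\sum_la_{kl}z_l)(1,-1)^\top$, and \eqref{eq:qre} reads
\[
T\artanh z_k=\sum_{l\sim k}a_{kl}z_l .
\]
Take $z=m$. If $m_k>0$, this equation is $c_k=\sum_l\vartheta_{kl}$ divided by $m_k$. If $m_k=0$, both sides vanish. So $m$ is a QRE. The equations are odd in $z$, so $-m$ and $0$ are QRE as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wander}]
Let $T=\inf_kT_k$ and let $\p$ be a QRE. We first show that $\x(t)\to\p$ if $\x(0)$ agrees with $\p$ outside some ball $B(o,R_0)$.

Let $k$ be at distance $R>R_0$ from $o$. Apply \eqref{eq:speed} on $B(k,R-R_0-1)$ to $\x(t)$ and the constant trajectory $\p$. This gives
\[
\|\xi_k(t)\|_1\le\frac{2(dt)^{R-R_0}}{(R-R_0)!}.
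\]
Put $L_R(t)=\sum_{k\in B(o,R)}w_k\KL(\p_k\|\x_k(t))$, and differentiate it using \eqref{eq:local}. The edges inside the ball cancel by \eqref{eq:skew}, and at most $d^{R+1}$ edges leave the ball. Therefore
\[
\dot L_R\le-TL_R+4d^{R+1}\frac{(dt)^{R-R_0}}{(R-R_0)!}.
\]
The last term tends to zero as $R\to\infty$, uniformly on bounded time intervals. Since $L_R(0)=L_{R_0}(0)$, we obtain
\[
\sum_{k\in V}w_k\KL(\p_k\|\x_k(t))\le e^{-Tt}L_{R_0}(0),
\]
and so $\x(t)\to\p$.

The space of interior profiles is a countable product of Polish spaces. It is therefore a Baire space with a countable base. Let $O$ be a basic open set that contains a QRE $\p$, and let $N\in\mathbb N$. Consider the initial profiles for which $\x(t)\in O$ at some time $t>N$. They form an open set by Proposition~\ref{prop:speed}. This set is dense, since it contains every interior profile that agrees with $\p$ outside a finite set. The intersection of these sets over all $O$ and $N$ is the required dense $G_\delta$ set.
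\end{proof}

\subsection{Cutoffs and Random Subtrees}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
Fix $\kappa$ with $\beta(G)<\kappa<\lambda$. Note that $\kappa>1$.

\medskip\noindent\emph{Step 1: A linear program.}
For $R\ge1$, let $\partial$ be the set of vertices at distance $R$ from $o$, and let $I=B(o,R-1)\setminus\{o\}$. For each ordered pair $k\sim l$ with $k\in I\cup\partial$ and $l\in I\cup\{o\}$, introduce a payment $g_{kl}\ge0$ from $k$ to $l$. Write $\Out(k)=\sum_lg_{kl}$ and $\In(l)=\sum_kg_{kl}$. Let $c_R$ be the value of the program
\[
\text{maximize }\In(o)\quad\text{subject to}\quad
\Out(k)\le1\ \ (k\in I\cup\partial),\qquad\lambda\Out(k)\le\In(k)\ \ (k\in I).
\]
It is feasible and bounded. Its dual has variables $\zeta_k\ge0$ for $k\in I\cup\partial$ and $\psi_k\ge0$ for $k\in I$. Set $\psi_o=1$, and extend $\psi$ and $\zeta$ by zero to all other vertices. The dual then minimizes $\sum_k\zeta_k$ subject to \eqref{eq:cutoff} for the pairs $(k,l)$ that carry a variable $g_{kl}$.

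Take an optimal dual solution and replace $\psi$ by $\min(\psi,1)$. This preserves the constraints, since $\lambda>1$. Now \eqref{eq:cutoff} also holds for all other pairs, because each of them has $k=o$ or $\psi_l=0$. By duality, $\sum_k\zeta_k=c_R$. It therefore suffices to show that $\inf_Rc_R=0$. Suppose instead that $c_R\ge c>0$ for all $R$.

\medskip\noindent\emph{Step 2: An acyclic solution.}
Fix $R$. Among the optimal solutions, choose $g$ to minimize $\sum g_{kl}$. Then $\lambda\Out(k)=\In(k)$ for all $k\in I$, since otherwise a payment into $k$ could be lowered.

Moreover, the pairs with $g_{kl}>0$ contain no directed cycle. Such a cycle would lie in $I$. Lowering all its payments by a small $\eta$ would lower $\In(k)$ by $\eta$ and $\lambda\Out(k)$ by $\lambda\eta$ at each of its vertices. This would preserve feasibility and the objective, contrary to the choice of $g$.

Put $n_k=\Out(k)$ for $k\in I\cup\partial$ and $n_o=c_R/\lambda$. All these numbers are at most $d$. Let $U=\{k:n_k>0\}$. Every positive payment has both endpoints in $U$. Define a matrix $Q$ on $U$ by $Q_{kl}=g_{kl}/n_k$ for $k\ne o$, and $Q_{ol}=0$. Then $\sum_kn_kQ_{kl}$ equals $\lambda n_l$ if $l\notin\partial$, and it equals $0$ if $l\in\partial$. For every $u\in U$, it follows that
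\begin{align}
\sum_{k\in U}n_k(Q^j)_{ku}&\le\lambda^jn_u\qquad(j\ge0),\label{eq:moment1}\\
\sum_{b\in U\cap\partial}\ \sum_{j\ge0}n_b\lambda^{-j}(Q^j)_{bu}&=n_u.\label{eq:moment2}
\end{align}
The first relation is proved by induction on $j$. The second is immediate for $u\in\partial$, and it follows for the other vertices by induction along the acyclic order. Taking $u=o$ shows that $U\cap\partial$ is nonempty.

\medskip\noindent\emph{Step 3: Rounding to a tree.}
Let each $k\in U\setminus\{o\}$ independently choose a parent $l$ with probability $Q_{kl}$. There are no directed cycles, so the chosen edges form a random subtree of $G$ with vertex set $U$ and root $o$. Write $|k|$ for depth in this tree, and regard each vertex as its own descendant. Define
\[
\nu(k)=\sum_{\substack{b\in U\cap\partial\\ b\text{ descends from }k}}n_b\lambda^{-|b|},\qquad
\mathcal E=\sum_{k\in U}\kappa^{|k|}\nu(k)^2 .
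\]
For $k\notin\partial$, the value $\nu(k)$ is the sum of $\nu$ over the children of $k$. Also $\nu(o)>0$ always, and $\mathbb E\,\nu(o)=n_o$ by \eqref{eq:moment2}.

Let $b\wedge b'$ be the deepest common ancestor of $b$ and $b'$. Expanding the square and summing a geometric series over the common ancestors gives
\[
\mathcal E\le\frac{\kappa}{\kappa-1}\sum_{b,b'\in U\cap\partial}n_bn_{b'}\,\lambda^{-|b|-|b'|}\,\kappa^{|b\wedge b'|}.
\]
Put $u=b\wedge b'$. The tree contains a path from $b$ to $u$, a path from $b'$ to $u$ and a path from $u$ to $o$. Call their lengths $i,i',j\ge0$. The corresponding summand is
\[
(n_b\lambda^{-i})\,(n_{b'}\lambda^{-i'})\,(\kappa/\lambda^2)^j .
\]
The edges of these three paths are chosen by distinct vertices. So any given triple of paths that can occur in this way is present with probability equal to the product of its entries of $Q$. Summing over all triples of directed paths with these endpoints, including those that cannot occur, only increases the total. Using \eqref{eq:moment2} twice, and then $n_u\le d$ and \eqref{eq:moment1}, we get
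\[
\mathbb E\,\mathcal E\le\frac{\kappa}{\kappa-1}\sum_{j\ge0}\Big(\frac{\kappa}{\lambda^2}\Big)^j\sum_{u\in U}n_u^2\,(Q^j)_{uo}
\le\frac{d\kappa}{\kappa-1}\sum_{j\ge0}\Big(\frac\kappa\lambda\Big)^jn_o=:C_0n_o .
\]
The constant $C_0$ is finite because $\kappa<\lambda$.

On the other hand, $\mathbb E[\nu(o)^2]\ge n_o^2\ge(c/\lambda)n_o$. Hence some outcome satisfies $\mathcal E\le C_1\nu(o)^2$, where $C_1=C_0\lambda/c$ does not depend on $R$. Call this tree $H_R$, and put $\mu_R=\nu/\nu(o)$. Then $\mu_R(o)=1$, the flow $\mu_R$ is conserved at all vertices of depth less than $R$, and
\[
\sum_{k\in H_R}\kappa^{|k|}\mu_R(k)^2\le C_1 .
\]

\medskip\noindent\emph{Step 4: Passing to an infinite tree.}
Regard $\mu_R$ as a function on the finite self-avoiding paths from $o$ in $G$. The path to $k$ in $H_R$ has value $\mu_R(k)$, and all paths not in $H_R$ have value $0$. There are countably many such paths, so a subsequence converges pointwise to a function $\mu$.

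Each path has at most $d$ one-step extensions, so conservation passes to the limit. In particular, the paths with $\mu>0$ are closed under taking initial segments. Two distinct such paths have distinct endpoints, because both lie in $H_R$ for large $R$ in the subsequence. These paths therefore form an infinite subtree $H$ of $G$, and $\mu$ is a unit flow on it. By Fatou's lemma, $\sum_{v\in H}\kappa^{|v|}\mu(v)^2\le C_1$.

For every cutset $\Pi$ of $H$, the Cauchy--Schwarz inequality gives
\[
1\le\Big(\sum_{v\in\Pi}\mu(v)\Big)^2\le C_1\sum_{v\in\Pi}\kappa^{-|v|}.
\]
Thus $\br(H)\ge\kappa>\beta(G)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Part (i).} Let $T=\inf_kT_k$, let $\p$ be a QRE and let $\x(t)$ be an interior trajectory. Fix $o$ and $\varepsilon$, and take $R$ from Lemma~\ref{lem:local}. The ball $B(o,R)$ is finite, so the condition on $t$ in that lemma holds for all large $t$. As $\varepsilon$ is arbitrary, $\x_o(t)\to\p_o$. This holds for every $o$. Any other QRE is a constant interior trajectory, so it equals $\p$.

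\medskip\noindent\emph{Part (ii).} Lemma~\ref{lem:game} gives the game and its three QRE. The trajectories given by Lemma~\ref{lem:wander} have all three as limit points, so they do not converge.

\medskip\noindent\emph{Part (iii), lower bound.} Write $\sigma(\lambda)=\lambda^{1/2}-\lambda^{-1/2}=(\lambda-1)/\sqrt\lambda$, which is continuous and increasing. There is nothing to prove if $\beta=1$. Otherwise let $1<\lambda<\beta$, and choose a subtree $H$ with a unit flow $\mu$ that satisfies \eqref{eq:frostman}. Define
\[
f_v=\big(\lambda^{|v|}\mu(v)/C\big)^{1/2}\le1\quad\text{for }v\in H,
\]
and put $f=0$ elsewhere. Let each vertex $v\in H$ other than the root pay $\lambda^{|v|-1/2}\mu(v)/C$ to its parent $v'$, and let all other payments be zero. This payment is at most $f_vf_{v'}$, because $\mu(v)\le\mu(v')$.

Each $v\in H$ receives $\lambda^{|v|+1/2}\mu(v)/C=\lambda^{1/2}f_v^2$ from its children and pays at most $\lambda^{-1/2}f_v^2$. So we have a pyramid scheme with margin $\sigma(\lambda)$. Letting $\lambda\uparrow\beta$ gives $T_c\ge\sigma(\beta)$.

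\medskip\noindent\emph{Part (iii), upper bound.} Let $(f,\theta)$ be a scheme with margin $T$, and choose $o$ with $f_o>0$. Let $\lambda>\beta$ and $\varepsilon>0$, and take $\psi,\zeta$ from Lemma~\ref{lem:cutoff}. We claim that every edge with $\psi_k\le\psi_l$ satisfies
\begin{equation}\label{eq:gradient}
\psi_l-\psi_k\le\sigma(\lambda)\sqrt{\psi_k\psi_l}+\zeta_k .
\end{equation}
If $\psi_l\le\lambda\psi_k$, this follows from the monotonicity of $\sigma$. Otherwise \eqref{eq:cutoff} gives
\[
\psi_l-\psi_k\le(\lambda-1)\psi_k+\zeta_k=\sigma(\lambda)\sqrt{\psi_k\cdot\lambda\psi_k}+\zeta_k,
\]
and \eqref{eq:gradient} follows from $\lambda\psi_k<\psi_l$.

Multiply the second inequality in \eqref{eq:scheme} by $\psi_k$ and sum over $k$. All sums are finite. Put $Z=\sum_k\psi_kf_k^2\ge f_o^2$. Antisymmetry of $\theta$, followed by \eqref{eq:gradient} and \eqref{eq:rho}, gives
\begin{align*}
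TZ&\le\sum_{\{k,l\}\in E}(\psi_k-\psi_l)\theta_{kl}\le\sum_{\{k,l\}\in E}|\psi_k-\psi_l|\,f_kf_l\\
&\le\sigma(\lambda)\sum_{\{k,l\}\in E}\big(\sqrt{\psi_k}f_k\big)\big(\sqrt{\psi_l}f_l\big)+d\varepsilon
\le\frac\rho2\,\sigma(\lambda)Z+d\varepsilon .
\end{align*}
If $T>\rho\sigma(\lambda)/2$, this yields $(T-\rho\sigma(\lambda)/2)f_o^2\le d\varepsilon$ for every $\varepsilon>0$, which is impossible. So $T\le\rho\sigma(\lambda)/2$. Letting $\lambda\downarrow\beta$ completes the proof.
\end{proof}

\section{Omitted Proofs and Materials: Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
A unit flow on a subtree is also a unit flow on $G$ with the same root and the same depths. Hence $\beta(G)=\br(G)$, and the lower bound is part of Theorem~\ref{thm:main}.

For the upper bound, take a scheme with margin $T>0$ and a vertex $o$ with $f_o>0$. Let $J_k=\sum_{l\sim k}\max(\theta_{kl},0)$ be the gross receipts of $k$, so that $J_o>0$. Start a random path at $v_0=o$, and move from $k$ to $l$ with probability $\max(\theta_{kl},0)/J_k$. Let $t_j=\theta_{v_{j-1}v_j}\in(0,1]$ be the payment of $v_j$ to $v_{j-1}$. By \eqref{eq:scheme},
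\[
J_{v_j}\ge t_j+Tf_{v_j}^2=t_j(1+Tz_j),\qquad\text{where }z_j=f_{v_j}^2/t_j .
\]
So the path continues forever. It never steps back, because $\theta$ is antisymmetric. Since $G$ is a tree, the path defines a unit flow, and
\[
\mu(v_n)=\prod_{j=1}^n\frac{t_j}{J_{v_{j-1}}}\le\frac{t_n}{J_o}\prod_{j=1}^{n-1}\frac1{1+Tz_j}.
\]
Multiplying the inequalities $t_j\le f_{v_{j-1}}f_{v_j}$ for $1\le j\le n$ and using $f\le1$ gives $\prod_{j=1}^{n-1}z_j\ge t_n$. The weighted AM--GM inequality gives $1+Tz\ge(1+T)z^{T/(1+T)}$. Hence
\[
\prod_{j=1}^{n-1}(1+Tz_j)\ge(1+T)^{n-1}t_n^{T/(1+T)}\ge(1+T)^{n-1}t_n .
\]
It follows that $\mu(v_n)\le(1+T)^{1-n}/J_o$. By \eqref{eq:frostman}, $\beta\ge1+T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transitive}]
In any subtree, the vertices of depth $n$ form a cutset with at most $|B(o,n)|$ elements. So $\beta(G)\le\gr(G)$.

Conversely, let $1<\lambda<\gr(G)$, and let $\partial_n$ be the sphere of radius $n$ around $o$. Then $|\partial_n|\lambda^{-n}\to\infty$ along a subsequence. Take a breadth-first spanning tree of $B(o,n)$, and let $\mu(v)$ be the fraction of $\partial_n$ that descends from $v$. Choose $v$ to maximize $\lambda^{|v|}\mu(v)$. Every descendant $u$ of $v$ then satisfies
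\[
\mu(u)/\mu(v)\le\lambda^{-(|u|-|v|)}.
\]
Moreover, $1\le\lambda^{|v|}\mu(v)\le\lambda^nd^{\,n-|v|}/|\partial_n|$, so $n-|v|\to\infty$ along the subsequence.

Move $v$ to $o$ by an automorphism, and pass to a limit of the normalized flows below $v$, as in Step 4 of the proof of Lemma~\ref{lem:cutoff}. The result is an infinite subtree with a unit flow that satisfies \eqref{eq:frostman} with $C=1$. Thus $\beta(G)\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shortcuts}]
Take the infinite binary tree with root $o$, and replace each edge between generations $n-1$ and $n$ by a path of length $n$. Add a new path $o,o_1,o_2,\dots$, called the spine. For each $n\ge1$, add a complete binary tree of depth $n$ whose root is $o_n$ and whose leaves are the $2^n$ original vertices of generation $n$. The resulting graph has maximum degree four.

Consider a uniformly random infinite path down the stretched tree. It visits a given vertex after generation $n-1$, up to and including generation $n$, with probability $2^{-n}$. By way of the spine, this vertex is within distance $3n$ of $o$. The random path meets every cutset $\Pi$, so $\sum_{v\in\Pi}2^{-\operatorname{dist}(o,v)/3}\ge1$. The branching number of the graph is therefore at least $2^{1/3}$.

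Now suppose that some subtree has a unit flow satisfying \eqref{eq:frostman} with $\lambda>1$, and consider the associated random path. The vertex $o_n$ is at distance $n$ from $o$, so it is visited with probability $O(\lambda^{-n})$. By the Borel--Cantelli lemma, the path meets the spine finitely often. Hence there is a vertex $v$ such that, with positive probability, the path visits $v$ and avoids the spine from $v$ onwards.

Without the spine, passing from generation $n-1$ to generation $n$ takes $n$ steps. So only $e^{O(\sqrt j)}$ vertices can be reached from $v$ in $j$ steps. Each of them is the position of the path $j$ steps after $v$ with probability at most $C\lambda^{-j}$. Letting $j\to\infty$ shows that the event has probability zero, a contradiction. Hence $\beta=1$, and $T_c=0$ by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
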